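# A Short Proof of the Bayesian Expansion for High-Dimensional Misspecified Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The information criterion HGBIC$_p$ of Demirkaya, Feng, Basu and Lv (2018) rests on their main theorem, an asymptotic expansion of the log-marginal-likelihood of a misspecified generalized linear model of diverging size. We give a short, self-contained proof under weaker conditions. It uses one Taylor formula at a nonrandom point, one chord inequality for a convex function, and a fourth moment bound. We restore a term $(d/2)\log(2\pi)$ that appears in the original proof but is missing from the printed statement. The same estimates give a short proof of the consistency of covariance contrast matrix estimation, and a corrected form of model selection consistency.

*Running title*: A Short Proof of the Bayesian Expansion

*Key words*: Model misspecification; Bayesian principle; Kullback–Leibler divergence; Laplace approximation; Convexity

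## 1 Introduction

A regression analysis with many covariates usually ends with a comparison of several sparse models, none of which need be correct. The Bayesian principle ranks them by posterior probability. Turning this principle into a usable criterion requires an expansion of the marginal likelihood that allows for both misspecification and growing model size.

The classical expansion gives the BIC [9], and likelihood theory under misspecification was developed in [13]. For misspecified generalized linear models (GLMs) of fixed size, [6] obtained an expansion with a prior based on the Kullback–Leibler (KL) divergence. It was carried to high dimensions in [2] and in Theorem 1 of Demirkaya, Feng, Basu and Lv [4], the subject of this paper. The proof in [4] uses ten lemmas. Four establish consistency of the quasi-maximum likelihood estimator (QMLE) by empirical process methods, two give uniform integrability, and four estimate integrals. The likelihood, its expectation and the score are then expanded separately.

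Our argument draws on several earlier ideas. The chord inequality comes from Hjort and Pollard [5, Lemma 2 and Theorem 4.2], who used it in fixed dimension to locate minimizers and to dominate posterior integrals; see also [8]. Concavity controls Laplace integrals of growing dimension in [1, 10]. Spokoiny [11] stressed that empirical processes are unnecessary when the noise enters the likelihood linearly, and proved finite-sample expansions of the QMLE of the type (16) below. Bounding the excess KL divergence by strong convexity, as in (12), is in the manner of Rigollet [7]. Bhattacharya and Pati [3] also expand around the population parameter, with upper and lower bounds that differ by the order of the model size.

The linear working model shows what to aim for. In suitable coordinates $u$, its log-likelihood is a constant minus $\|u-\xi\|^2/2$, where $\xi$ is the standardized score. The likelihood is thus Gaussian in shape, the QMLE is $\xi$, and its excess KL divergence is $\|\xi\|^2/2$. These three facts produce the expansion.

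Our contribution is to show directly that this computation survives in a general GLM. We center at $\xi$ instead of the QMLE. A single inequality then locates the QMLE and disposes of the tail of the integral, and the KL term follows from an identity. No preliminary consistency theorem, expansion of the score, or concentration inequality is needed.

Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses them. The proofs are in the Appendix, where Section A.1 contains the entire proof of the main theorem. All references to statements in [4] are to its March 2018 version.

## 2 Model selection with misspecification

### 2.1 Model misspecification

A model $\mathfrak M$ consists of $d\ge1$ of the $p$ covariates and has a fixed $n\times d$ design matrix $X=(x_1,\dots,x_n)^T$. Both $d$ and $p$ may depend on $n$. The response $Y$ has independent components, and $W=Y-EY$. The working GLM has quasi-log-likelihood
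$$
\ell_n(\beta)=\sum_{i=1}^n\{Y_ix_i^T\beta-b(x_i^T\beta)+c(Y_i)\},
$$
where $b$ is convex and twice differentiable. The QMLE $\widehat\beta_n$ maximizes $\ell_n$ over a closed convex set $\Theta\subset\mathbb R^d$, which may be all of $\mathbb R^d$.

The working distribution closest to the truth in KL divergence has parameter $\beta_{n,0}$, which satisfies
$$
\sum_{i=1}^n x_i\{EY_i-b'(x_i^T\beta_{n,0})\}=0. \tag{1}
$$
The excess KL divergence at $\beta$ is the nonrandom function $I_n(\beta)=E[\ell_n(\beta_{n,0})-\ell_n(\beta)]$. Put
$$
A_n(\beta)=\sum_{i=1}^n b''(x_i^T\beta)x_ix_i^T,\qquad A_n=A_n(\beta_{n,0}),\qquad B_n=\sum_{i=1}^n\operatorname{var}(Y_i)x_ix_i^T .
$$
The covariance contrast matrix is $H_n=A_n^{-1}B_n$.

### 2.2 Bayesian principle with prior probability

Following [4], give $\mathfrak M$ the prior probability
$$
\alpha_{\mathfrak M}=Cp^{-d}e^{-D},\qquad D=E\,I_n(\widehat\beta_n),
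$$
where $C$ is a normalizing constant. Let $\mu_{\mathfrak M}$ be a prior for $\beta$ under which $h(\beta)=(n^{-1}B_n)^{1/2}\beta$ has Lebesgue density $\pi_{\mathfrak M}$. Models are ranked by the log-marginal-likelihood
$$
S(\mathfrak M)=\log\int\alpha_{\mathfrak M}\,e^{\ell_n(\beta)}\,d\mu_{\mathfrak M}(\beta).
$$
With $p^*=pn^{1/2}$ and an estimator $\widehat H_n$ of $H_n$, the criterion proposed in [4] is
$$
\mathrm{HGBIC}_p(\mathfrak M)=-2\ell_n(\widehat\beta_n)+2d\log p^*+\operatorname{tr}(\widehat H_n)-\log|\widehat H_n|. \tag{2}
$$

## 3 Asymptotic properties

### 3.1 Technical conditions

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\infty$ for the largest absolute entry, and $\preceq$ for the positive semidefinite order. The constants $c_0,c_1,c_3$ are positive and do not depend on $n$. Fix a sequence $\delta_n\to\infty$ and let
$$
N_n(\delta_n)=\{\beta:\|B_n^{1/2}(\beta-\beta_{n,0})\|\le d^{1/2}\delta_n\}.
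$$

**Condition 1.** *For all $i$, $\operatorname{var}(Y_i)\ge c_1$ and $EW_i^4\le c_1^{-2}$.*

**Condition 2.** *The matrix $X$ has rank $d$, $N_n(\delta_n)\subset\Theta$, and $c_0\le b''(x_i^T\beta)\le c_0^{-1}$ for all $i$ and all $\beta\in\Theta$.*

**Condition 3.** *The density $\pi_{\mathfrak M}(h(\beta))$ is at most $c_3^{-1}$ on $\mathbb R^d$ and at least $c_3$ on $N_n(\delta_n)$.*

**Condition 4.** *For some $\rho_n\to0$, $\|B_n^{-1/2}\{A_n(\beta)-A_n\}B_n^{-1/2}\|\le\rho_n$ on $N_n(\delta_n)$.*

Condition 2 makes $\ell_n$ strongly concave on $\Theta$, so the QMLE exists and is unique.

All four conditions hold in the setting of Theorem 1 of [4], where $\delta_n=m_n\sqrt{\log p}$ with $m_n/\log n\to\infty$.

- Condition 1 follows from the exponential tails and the variance bound in their Condition 1.
- Condition 2 with $\Theta=\mathbb R^d$ follows from their Condition 3(i) and their standing assumption on $b''$. They also restrict the parameter to convex sets taken large enough to contain $N_n(\delta_n)$. These are other admissible choices of $\Theta$.
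- Condition 3 follows from their Condition 4.
- Condition 4 follows from their Condition 5(i), which requires the faster rate $\rho_n\delta_n^2d\to0$.

### 3.2 Asymptotic expansion of the Bayesian principle

The definitions give
$$
S(\mathfrak M)=\ell_n(\widehat\beta_n)+\log L_n-D-d\log p+\log C,\qquad L_n=\int e^{\ell_n(\beta)-\ell_n(\widehat\beta_n)}d\mu_{\mathfrak M}(\beta), \tag{3}
$$
so the task is to expand $\log L_n$ and $D$.

**Theorem 1.** *Under Conditions 1–4, with probability tending to one,*
$$
S(\mathfrak M)=\ell_n(\widehat\beta_n)-d\log p^*-\frac12\operatorname{tr}(H_n)+\frac12\log|H_n|+\frac d2\log(2\pi)+\log(Cc_n)+o(\mu_n), \tag{4}
$$
*where $\mu_n=\operatorname{tr}(H_n)\vee1$ and $c_n\in[c_3,c_3^{-1}]$.*

The term $(d/2)\log(2\pi)$ is present in equation (33) of the proof in [4], but not in their statement (21). For bounded $d$ it can be absorbed into $c_n$ by decreasing $c_3$, which gives the printed formula. For $d\to\infty$ it has the same order as $\mu_n$ and must be kept.

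For example, let $b(\theta)=\theta^2/2$ and $Y\sim N(0,I)$. Let $X$ consist of $p=d=\lceil\log n\rceil$ columns of a Hadamard matrix, and let $\pi_{\mathfrak M}$ be uniform on $[-1/2,1/2]^d$. The hypotheses of [4] hold with $m_n=\log^2n$ and $\rho_n=0$. Here $H_n$ is the identity, $D=d/2$ and $L_n=(2\pi/n)^{d/2}\{1+o_P(1)\}$, so (4) fails without the term.

### 3.3 Consistency of covariance contrast matrix estimation

The plug-in estimator is $\widehat H_n=\widehat A_n^{-1}\widehat B_n$, where
$$
\widehat A_n=A_n(\widehat\beta_n),\qquad \widehat B_n=\sum_{i=1}^n\{Y_i-b'(x_i^T\widehat\beta_n)\}^2x_ix_i^T .
$$
Let $\gamma_i=EY_i-b'(x_i^T\beta_{n,0})$.

**Theorem 2.** *Assume Conditions 1 and 2. Suppose that the eigenvalues of $n^{-1}X^TX$ are bounded away from $0$ and $\infty$, that $n^{-1}A_n(\beta)$ is Lipschitz in operator norm on $N_n(\delta_n)$ with a bounded constant, and that*
$$
d^4\|X\|_\infty^2\Big(1+\sum_i\gamma_i^4\Big)=o(n). \tag{5}
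$$
*Then $\operatorname{tr}(\widehat H_n)=\operatorname{tr}(H_n)+o_P(1)$ and $\log|\widehat H_n|=\log|H_n|+o_P(1)$.*

This contains Theorem 2 of [4]. In their notation the left side of (5) is $O(n^{4\kappa_1+2u_3+u_2})$, and they assume $4\kappa_1+4u_3+u_2<1$.

### 3.4 Model selection consistency

Consider models $\mathfrak M_1,\dots,\mathfrak M_M$. Let $\mathrm{HGBIC}_p^*$ be (2) with $\beta_{n,0}$ and $H_n$ in place of their estimators. Put
$$
G_n=\min_{m>1}\{\mathrm{HGBIC}_p(\mathfrak M_m)-\mathrm{HGBIC}_p(\mathfrak M_1)\},
$$
and define $G_n^*$ likewise from $\mathrm{HGBIC}_p^*$. Theorem 3 of [4] asserts that $G_n^*>\Delta$ implies $P(G_n>\Delta/2)\to1$. This is false for a fixed $\Delta$, as an example in Section A.3 shows. It holds when the gap grows fast enough.

**Theorem 3.** *Let $M$ grow at most polynomially in $n$. Suppose that all models have size at most $K$ and satisfy Conditions 1 and 2 with common constants, that $\mathfrak M_1$ satisfies the assumptions of Theorem 2, and that $P(|W_i|>t)\le ce^{-t/c}$ for a constant $c$ and all $i$ and $t>0$. If $\Delta_n/(K\log^2n)\to\infty$ and $P(G_n^*>\Delta_n)\to1$, then $P(G_n>\Delta_n/2)\to1$.*

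## 4 Discussions

The expansion depends on a separation of scales. The squared norm of the standardized score is of order $d$. The excess KL divergence is quadratic up to an error $o(d)$ on a ball whose squared radius is much larger than $d$. Convexity controls everything outside that ball.

This explains why Theorem 1 needs no exponential tails, no bound on the means, and no eigenvalue bounds or normalization for the design. Condition 5(ii) of [4] and their requirement $(d/n)^{1/2}\delta_n\to0$ are also unnecessary. We have not tried to find the best rate for the gap in Theorem 3.

## A Proofs of main results

### A.1 Proof of Theorem 1

We first standardize the likelihood and compare it with a quadratic. Parts I and II then read off the two terms in (3).

**Standardization.** Let $\kappa=c_0c_1\le1$. Since $c_1\le\operatorname{var}(Y_i)\le c_1^{-1}$, comparison with $X^TX$ gives
$$
\kappa B_n\preceq A_n(\beta)\preceq\kappa^{-1}B_n\quad(\beta\in\Theta),\qquad\text{hence}\qquad \kappa d\le\operatorname{tr}(H_n)\le d/\kappa . \tag{6}
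$$
It therefore suffices to prove (4) with remainder $o(d)$. Put
$$
u=A_n^{1/2}(\beta-\beta_{n,0}),\qquad \xi=A_n^{-1/2}X^TW,\qquad \phi(u)=I_n(\beta),
$$
and let $\widehat u$ correspond to $\widehat\beta_n$. The function $\phi$ is convex and nonrandom, $D=E\phi(\widehat u)$, and
$$
\ell_n(\beta)-\ell_n(\beta_{n,0})=\xi^Tu-\phi(u). \tag{7}
$$
By (1) and Taylor's formula, for some $\bar\beta$ between $\beta_{n,0}$ and $\beta$,
$$
\phi(u)=\tfrac12(\beta-\beta_{n,0})^TA_n(\bar\beta)(\beta-\beta_{n,0}). \tag{8}
$$

The covariance matrix of $\xi$ is $A_n^{-1/2}B_nA_n^{-1/2}$, so
$$
E\|\xi\|^2=\operatorname{tr}(H_n). \tag{9}
$$
Each coordinate has the form $\xi_j=\sum_ia_iW_i$ with $\sum_ia_i^2\le c_0^{-1}$, because $X^TX\preceq c_0^{-1}A_n$. By independence, $E\xi_j^4\le3c_1^{-2}(\sum_ia_i^2)^2\le3\kappa^{-2}$. Thus
$$
E\|\xi\|^4\le d\sum_jE\xi_j^4\le3\kappa^{-2}d^2. \tag{10}
$$

By (6), $A_n(\bar\beta)\succeq\kappa^2A_n$ on $\Theta$. Together with (7), (8) and $\ell_n(\widehat\beta_n)\ge\ell_n(\beta_{n,0})$, this gives
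$$
\tfrac12\kappa^2\|\widehat u\|^2\le\phi(\widehat u)\le\|\xi\|\,\|\widehat u\|. \tag{11}
$$
Hence, for every outcome,
$$
\|\widehat u\|\le2\kappa^{-2}\|\xi\|,\qquad 0\le\phi(\widehat u)\le2\kappa^{-2}\|\xi\|^2. \tag{12}
$$
So far only Conditions 1 and 2 have been used.

**Comparison with a quadratic.** The conditions persist when $\delta_n$ is replaced by $\min(\delta_n,\rho_n^{-1/4})$, so we may assume $\rho_n\delta_n^2\to0$. Set
$$
R=\tfrac12(\kappa d)^{1/2}\delta_n,\qquad \eta=\tfrac12\rho_n\delta_n^2d .
$$
Then $\eta=o(d)$ and $d=o(R^2)$, and we take $n$ so large that $\eta\le R^2/8$. If $\|u\|\le2R$, then $\beta\in N_n(\delta_n)$ by (6). So (8) and Condition 4 give
$$
\big|\phi(u)-\tfrac12\|u\|^2\big|\le\eta\qquad(\|u\|\le2R).
$$

Now write $u=\xi+v$ and $\widehat u=\xi+\widehat v$, and define the convex function
$$
\psi(v)=\phi(\xi+v)-\xi^Tv-\tfrac12\|\xi\|^2. \tag{13}
$$
By (7), $\ell_n(\beta)=\ell_n(\beta_{n,0})+\frac12\|\xi\|^2-\psi(v)$. Also $\psi(v)-\frac12\|v\|^2=\phi(u)-\frac12\|u\|^2$.

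Work on the event $Q_n=\{\|\xi\|\le R\}$, whose probability tends to one by (6), (9) and Markov's inequality. On this event the ball $\|v\|\le R$ corresponds to points of $N_n(\delta_n)$, and
$$
\big|\psi(v)-\tfrac12\|v\|^2\big|\le\eta\qquad(\|v\|\le R). \tag{14}
$$
For $\|v\|\ge R$ and $t=R/\|v\|$, convexity gives
$$
\tfrac12R^2-\eta\le\psi(tv)\le t\psi(v)+(1-t)\psi(0)\le t\psi(v)+\eta .
$$
Therefore
$$
\psi(v)\ge R\|v\|/4\qquad(\|v\|\ge R). \tag{15}
$$
Since $v=0$ corresponds to a point of $\Theta$, we have $\psi(\widehat v)\le\psi(0)\le\eta<R^2/4$. So $\|\widehat v\|<R$ by (15), and then (14) yields
$$
|\psi(\widehat v)|\le\eta,\qquad\|\widehat v\|\le2\eta^{1/2}. \tag{16}
$$

**Part I: expansion of $\log L_n$.** The map $v\mapsto h(\beta)$ has Jacobian $n^{-d/2}|H_n|^{1/2}$, so
$$
L_n=n^{-d/2}|H_n|^{1/2}e^{\psi(\widehat v)}J,\qquad J=\int e^{-\psi(v)}\pi_{\mathfrak M}(h(\beta))\,dv .
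$$
On $Q_n$ and outside the ball $\|v\|\le R$, both $e^{-\psi(v)}$ and $e^{-\|v\|^2/2}$ are at most $e^{-R\|v\|/4}$. Since $\|v\|\ge d^{-1/2}\sum_j|v_j|$, this bound has a small integral even over the whole space:
$$
\int_{\mathbb R^d}e^{-R\|v\|/4}dv\le\Big(\int_{\mathbb R}e^{-R|s|/(4\sqrt d)}ds\Big)^d=\Big(\frac{8\sqrt d}{R}\Big)^d=:\varepsilon\to0 .
$$
Using (14) inside the ball and Condition 3 for the prior, we get
$$
c_3e^{-\eta}\{(2\pi)^{d/2}-\varepsilon\}\le J\le c_3^{-1}\{e^{\eta}(2\pi)^{d/2}+\varepsilon\}.
$$
With (16), this shows that on $Q_n$, for some $c_n\in[c_3,c_3^{-1}]$,
$$
\log L_n=-\frac d2\log n+\frac12\log|H_n|+\frac d2\log(2\pi)+\log c_n+O(\eta+\varepsilon). \tag{17}
$$

**Part II: expansion of $D$.** By (13), $\phi(\widehat u)-\frac12\|\xi\|^2=\xi^T\widehat v+\psi(\widehat v)$. On $Q_n$, (16) bounds the absolute value of this quantity by $2\eta^{1/2}\|\xi\|+\eta$. Off $Q_n$, (12) bounds it by $2\kappa^{-2}\|\xi\|^2\le2\kappa^{-2}\|\xi\|^4/R^2$. Taking expectations and using (6), (9) and (10),
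$$
\Big|D-\frac12\operatorname{tr}(H_n)\Big|\le2\Big(\frac{\eta d}{\kappa}\Big)^{1/2}+\eta+\frac{6d^2}{\kappa^4R^2}=o(d). \tag{18}
$$
Substituting (17) and (18) into (3) proves Theorem 1. ∎

*Remark.* Under the hypotheses of [4], with constants and sequences common to all candidate models, (4) holds for all of them simultaneously. In that setting $\delta_n$ needs no shrinking, and $\|\xi\|^2=O(d\|Z^TW\|_\infty^2/n)$ uniformly over models, where $Z$ is the full design, with columns of squared norm $n$. Symmetrization and the maximal inequality for Rademacher sums give
$$
E\|Z^TW\|_\infty\le2\{2n\log(2p)\}^{1/2}E\|W\|_\infty=O\{(n\log p)^{1/2}\log n\}=o(n^{1/2}\delta_n).
$$
So all the events $Q_n$ occur together with probability tending to one.

### A.2 Proof of Theorem 2

Let $\|\cdot\|_*$ be the nuclear norm. It suffices to show that $\|\widehat A_n-A_n\|_*$ and $\|\widehat B_n-B_n\|_*$ are $o_P(n)$. Indeed, all four matrices then have eigenvalues of exact order $n$ with probability tending to one. The conclusions follow from
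$$
\widehat H_n-H_n=\widehat A_n^{-1}\{(\widehat B_n-B_n)-(\widehat A_n-A_n)H_n\},
$$
$$
\log|\widehat A_n|-\log|A_n|=\int_0^1\operatorname{tr}\big[\{A_n+t(\widehat A_n-A_n)\}^{-1}(\widehat A_n-A_n)\big]dt,
$$
and the analogous integral for $B_n$.

**Part 1: the matrix $\widehat A_n$.** By (9) and (12), $\|\widehat u\|=O_P(d^{1/2})$. Hence $\|\widehat\beta_n-\beta_{n,0}\|=O_P\{(d/n)^{1/2}\}$, and $\widehat\beta_n\in N_n(\delta_n)$ with probability tending to one. The eigenvalue assumption keeps $\|X\|_\infty$ away from zero, so (5) gives $d^4=o(n)$. By the Lipschitz assumption, $n^{-1}\|\widehat A_n-A_n\|_*=O_P\{(d^3/n)^{1/2}\}=o_P(1)$.

**Part 2: the matrix $\widehat B_n$.** Let $e_i=b'(x_i^T\beta_{n,0})-b'(x_i^T\widehat\beta_n)$ and $r_i=\gamma_i+e_i$. By Condition 2, $\sum_ie_i^2\le c_0^{-3}\|\widehat u\|^2=O_P(d)$. The $i$th residual is $W_i+r_i$, so
$$
n^{-1}(\widehat B_n-B_n)=n^{-1}\sum_i(W_i^2-EW_i^2)x_ix_i^T+n^{-1}\sum_i(2W_ir_i+r_i^2)x_ix_i^T=:T_1+T_2 .
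$$
Put $w_i=\|x_i\|^2/n$ and $w=\max_iw_i\le d\|X\|_\infty^2/n$. Then $\sum_iw_i=O(d)$ and $\sum_iw_i^2=O(dw)$, and (5) gives $d^3w(1+\sum_i\gamma_i^4)\to0$.

By independence, with $\|\cdot\|_F$ the Frobenius norm,
$$
E\|T_1\|_*^2\le dE\|T_1\|_F^2=d\sum_iw_i^2\operatorname{var}(W_i^2)=O(d^2w)\to0 .
$$
By the Cauchy–Schwarz inequality,
$$
s:=\sum_iw_ir_i^2\le2\Big(\sum_iw_i^2\sum_i\gamma_i^4\Big)^{1/2}+2w\sum_ie_i^2=o_P(1/d).
$$
Since $\sum_iw_iW_i^2=O_P(d)$, we obtain $\|T_2\|_*\le2(s\sum_iw_iW_i^2)^{1/2}+s=o_P(1)$. This proves Theorem 2. ∎

### A.3 Proof of Theorem 3

Let $\xi_m$ be the standardized score of $\mathfrak M_m$. For $\sum_ia_i^2\le c_0^{-1}$, Bernstein's inequality [12, Proposition 5.16] gives $P(|\sum_ia_iW_i|>t)\le2\exp\{-c'\min(t^2,t)\}$ with a constant $c'>0$. A union bound over at most $nM$ coordinates gives $\max_m\|\xi_m\|^2=O_P(K\log^2n)$.

In model $\mathfrak M_m$, (7) and (12) give $0\le\ell_n(\widehat\beta_n)-\ell_n(\beta_{n,0})\le2\kappa^{-2}\|\xi_m\|^2$. Moreover, $\operatorname{tr}(\widehat H_n)-\log|\widehat H_n|\ge0$ because $\widehat H_n$ has nonnegative eigenvalues, and $\operatorname{tr}(H_n)-\log|H_n|=O(K)$ by (6). Hence, uniformly in $m$,
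$$
\mathrm{HGBIC}_p(\mathfrak M_m)\ge\mathrm{HGBIC}_p^*(\mathfrak M_m)-O_P(K\log^2n).
$$
For $\mathfrak M_1$, Theorem 2 and $\ell_n(\widehat\beta_n)\ge\ell_n(\beta_{n,0})$ give $\mathrm{HGBIC}_p(\mathfrak M_1)\le\mathrm{HGBIC}_p^*(\mathfrak M_1)+o_P(1)$. So $G_n\ge G_n^*-o_P(\Delta_n)$, which proves Theorem 3. ∎

*A fixed gap does not suffice.* Let $n$ be even, $p=2$ and $b(\theta)=\theta^2/2$. Let the covariate vectors $z_1,z_2$ be $\sqrt2$ times the indicators of the first and second halves of the sample, and let $\mathfrak M_m=\{m\}$. Take $Y=n^{-2}z_1+W$, with centered uniform errors of variance 1 on the first half and 2 on the second. With standard normal priors and $m_n=\log^2n$, the conditions of Theorems 1 and 2 of [4] hold.

The two models have $H_n=1$ and $H_n=2$. For every outcome and all large $n$, we therefore have $G_n^*=1-\log2+O(1/n)>0.3$. On the other hand,
$$
G_n=n^{-1}(z_1^TY)^2-n^{-1}(z_2^TY)^2+1-\log2+o_P(1)
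$$
converges in law to $\zeta_1^2-2\zeta_2^2+1-\log2$, where $\zeta_1,\zeta_2$ are independent standard normal variables. This limit is negative with positive probability.
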